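# The Minimax Approximation Error in Finite Trials Convex Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex Reinforcement Learning (RL) optimizes a utility of the expected state distribution, whereas a deployed policy is judged on the empirical distribution of $n$ trials. Mutti, De Santi, De Bartolomeis and Restelli bounded the resulting error by $\tilde O(LT\sqrt{S/n})$, for $S$ states, horizon $T$ and an $L$-Lipschitz utility. We first compute the exact worst case of this error for concave utilities. We then show that the infinite trials policy can be turned, in polynomial time, into a policy with error at most

$$16L\,\min\Big\{1,\ \sqrt{S/n},\ \big(DS/(nT)\big)^{1/3},\ (DS/T)^{1/2}\,n^{-1/4}\Big\},$$

where $D\le\infty$ is the diameter of the MDP. The horizon thus moves from the numerator to the denominator, with no smoothness or mixing assumption. Up to an absolute constant, no way of using the infinite trials solution does better, in any regime of $n,T,S,D$. We also determine the minimax rate when the trials can be coordinated.

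## 1 Introduction

Convex RL [3, 4, 5] replaces the linear objective of RL with a function $\mathcal F$ of the state distribution, which covers tasks such as imitation learning and pure exploration. Its algorithms optimize the *infinite trials* objective, that is, $\mathcal F$ at the expected distribution. Mutti et al. [1] pointed out that applications call for a *finite trials* objective, the expected value of $\mathcal F$ at the empirical distribution of $n$ episodes. Their main theorem states that an infinite trials optimal policy $\pi^\star$ loses at most

$$4LT\sqrt{2S\log(4T/\delta)/n} \tag{1}$$

on the finite trials objective, where $\delta$ is a confidence parameter.

This bound is informative only when $n\gg ST^2$, and it suggests that long episodes are harmful. In this paper we determine how much is lost by solving the infinite trials problem, both when $\pi^\star$ is deployed as it is and when it is deployed in the best possible way. The table summarizes the results for concave $\mathcal F$.

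| Deployment | Worst-case error divided by $L$ | Tightness |
|---|---|---|
| $\pi^\star$ itself [1] | $4T\sqrt{2S\log(4T/\delta)/n}$ | upper bound |
| $\pi^\star$ itself (Theorem 1) | $R(n,S)\le\sqrt{(S-1)/n}$ | exact |
| Best use of $\pi^\star$, independent trials (Theorems 2, 3) | $\min\big\{1,\sqrt{\tfrac Sn},(\tfrac{DS}{nT})^{1/3},(\tfrac{DS}{T})^{1/2}n^{-1/4}\big\}$ | up to a constant |
| Best use of $\pi^\star$, coordinated trials (Theorem 4) | $\min\big\{1,\sqrt{\tfrac Sn},(\tfrac{DS}{nT})^{1/2}\big\}$ | up to a constant |

The third row is the main result. We cut an episode of $\pi^\star$ into independent segments, which reduces the variance. We then execute the segments out of order, so that a segment usually starts where the previous one ended. Traveling between the other segments creates a bias that does not average out over trials. The balance between this bias and the variance produces the exponents $1/3$ and $1/4$.

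Section 3 analyzes $\pi^\star$ itself. Section 4 gives the construction and the matching lower bound. Section 5 studies the role of memory. All proofs are in the Appendix.

## 2 Preliminaries

We write $[T]=\{1,\dots,T\}$, and $e_s$ for the point mass at $s$. The symbol $\gtrsim$ hides a positive absolute constant.

### 2.1 Markov Decision Processes

An MDP has a set $\mathcal S$ of $S\ge2$ states, $A$ actions, a time-homogeneous transition model $P$, a horizon $T$ and an initial distribution $\mu$. The model is known. A trial starts from $s_0\sim\mu$ and yields the empirical distribution $d=\frac1T\sum_{t\in[T]}e_{s_t}$. We write $d_n$ for the average over $n$ trials and $d^\pi=\mathbb E_\pi[d]$. Unless stated otherwise, the trials are independent runs of one policy.

The *diameter* $D\in[1,\infty]$ is the maximum, over states $s\ne s'$, of the least expected time needed to reach $s'$ from $s$ [6]. To *travel* to $s'$ is to follow a policy that minimizes this time. Such a policy can be computed by linear programming.

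A policy is *Markov* if it is a sequence of rules $\pi_t(a\mid s)$, and *stationary* if the rule does not depend on $t$. *History-dependent* policies may use the whole current trial and internal randomness. For each history-dependent policy there is a Markov policy with the same state-action law at every time [7, Theorem 5.5.1].

### 2.2 Objectives

Following [1], define

$$\zeta_\infty(\pi)=\mathcal F(d^\pi),\qquad \zeta_n(\pi)=\mathbb E_\pi[\mathcal F(d_n)].$$

Both are maximized, so convex RL proper is the case of concave $\mathcal F$. We keep the assumption of [1] throughout.

**Assumption 2.1 (Lipschitz).** $|\mathcal F(x)-\mathcal F(y)|\le L\|x-y\|_1$ for all distributions $x,y$ on $\mathcal S$.

Let $\Pi$ be the class of stationary, of Markov, or of history-dependent policies. The theorems hold for each choice. Let $\pi^\star\in\arg\max_\Pi\zeta_\infty$ and $\pi^\dagger\in\arg\max_\Pi\zeta_n$, and set

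$$\operatorname{err}(\pi)=\zeta_n(\pi^\dagger)-\zeta_n(\pi).$$

The quantity bounded in (1) is $\operatorname{err}(\pi^\star)$. It is not random, so no confidence parameter is needed.

## 3 The Approximation Error of the Infinite Trials Policy

Let $\hat p_n$ be the empirical distribution of $n$ independent samples from a distribution $p$ on $\mathcal S$, and define

$$R(n,S)=\max_p\mathbb E\|\hat p_n-p\|_1\le\min\big\{2,\sqrt{(S-1)/n}\big\}.$$

> **Theorem 1 (Exact Approximation Error).**
>
> (i) $\operatorname{err}(\pi^\star)\le2LR(n,S)$. If $\mathcal F$ is concave, then $\operatorname{err}(\pi^\star)\le LR(n,S)$.
>
> (ii) For all $n,S,T$, there are an MDP of diameter $1$, a concave $\mathcal F$ and a maximizer $\pi^\star$ with $\operatorname{err}(\pi^\star)\ge LR(n,S)-L\sqrt{S/(nT)}$. Hence the supremum of the error over concave instances and horizons is exactly $LR(n,S)$.
>
> (iii) For general $\mathcal F$, the factor $2$ in (i) cannot be replaced by a smaller absolute constant.

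Removing $T$ and the logarithm from (1) is elementary. The more important point is (ii): the error of $\pi^\star$ need not decay with the horizon, even when every state is one step away. Breaking ties among maximizers does not cure this (Remark 1 in the Appendix). Further progress requires changing the deployed policy.

## 4 Reordering the Infinite Trials Policy

From now on we take $\pi^\star$ to be Markov, which loses nothing by Section 2.1. Define

$$\rho=\min\Big\{1,\ \sqrt{\frac Sn},\ \Big(\frac{DS}{nT}\Big)^{1/3},\ \Big(\frac{DS}{T}\Big)^{1/2}n^{-1/4}\Big\}.$$

> **Theorem 2 (Approximation Error after Reordering).** Given the MDP, $n$ and $\pi^\star$, one can construct and run in polynomial time a history-dependent policy $\hat\pi$ with
> $$\mathbb E_{\hat\pi}\|d_n-d^{\pi^\star}\|_1\le16\rho.$$
> Hence $|\zeta_n(\hat\pi)-\zeta_\infty(\pi^\star)|\le16L\rho$. If $\mathcal F$ is concave, then $\operatorname{err}(\hat\pi)\le16L\rho$.

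With $\tau=T/D\ge1$, the rate has three regimes:

$$\rho=\begin{cases}(S/\tau)^{1/2}\,n^{-1/4}, & n\le(\tau/S)^2,\\ \min\{1,(S/(n\tau))^{1/3}\}, & (\tau/S)^2\le n\le S\tau^2,\\ (S/n)^{1/2}, & n\ge S\tau^2.\end{cases}$$

**Challenged Assumption 1.** *A longer horizon makes the infinite trials problem a worse proxy.*

### 4.1 Scheduling Segments with Unknown Destinations

The construction rests on a scheduling problem. There are $r$ *jobs*. Job $j$ has a known origin $x_j\in\mathcal S$ and a destination $y_j$ with known law $q_j$. The destinations are independent, and $y_j$ is revealed only when job $j$ is executed. A *round* is a sequence of jobs in which each job starts at the destination of the previous one. We want to execute every job once, in few rounds.

Among the jobs not yet executed, let $\mathrm{out}(s)$ and $\mathrm{in}(s)$ count those with origin $s$ and with destination $s$. The count $\mathrm{in}(s)$ is hidden, but its mean $\bar q(s)=\sum_jq_j(s)$ is known. Each round follows this rule.

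1. If some state has $\mathrm{out}(s)>\bar q(s)+\sqrt{\bar q(s)}$, begin with a job whose origin is such a state. Otherwise begin with a uniformly random remaining job.
2. While some remaining job starts at the last destination, execute one such job, chosen uniformly.

> **Lemma 1 (Scheduling).** Let $b=\sum_{j\in[r]}(e_{x_j}-e_{y_j})$. The number $K$ of rounds satisfies $\mathbb E K\le\mathbb E\|b\|_1+12\sqrt{Sr}$.

Now let $\pi$ be a Markov policy, and let $\nu_t$ be the law of $s_t$ under $\pi$. For $m\in[T]$, choose $0=t_0<\dots<t_m=T$ with gaps at most $2T/m$. *Segment $j$* consists of playing the rules $\pi_{t_{j-1}},\dots,\pi_{t_j-1}$.

The *reordered policy* $\pi^{(m)}$ begins each trial by drawing independent origins $x_j\sim\nu_{t_{j-1}}$. Job $j$ is to run segment $j$ from $x_j$, and its destination is the final state. The policy schedules these jobs by the rule above, traveling to the first origin of each round. It stops when the trial ends. All $\nu_t$ and $q_j$ are obtained by matrix products, so the work per trial is polynomial in $S,A,T$.

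> **Proposition 1 (Bias and Variance).** If $D<\infty$, then
> $$\mathbb E_{\pi^{(m)}}\|d_n-d^\pi\|_1\le\sqrt{\frac{2S}{nm}}+\frac{2D}{T}\min\{m,\,16\sqrt{Sm}\}.$$

Theorem 2 follows by tuning $m$.

### 4.2 A Matching Lower Bound

> **Theorem 3 (Lower Bound).** For all $S\ge6$, $D\ge2$ and $n,T\ge1$, there is an MDP with $S$ states, $O(S)$ actions and diameter at most $D$ with the following properties.
>
> (i) Some distribution $u$ equals $d^\pi$ for a stationary policy, yet every history-dependent policy has $\mathbb E\|d_n-u\|_1\gtrsim\rho$.
>
> (ii) There are two concave $L$-Lipschitz utilities with the same infinite trials optimal policies and value, such that every history-dependent policy has $\operatorname{err}\gtrsim L\rho$ for at least one of them.

Apply (i) to $\mathcal F=-L\|d-u\|_1$. Together with Theorem 2, it shows that the largest gap between the infinite trials and finite trials optimal values, over concave utilities and with history-dependent policies, has order $L\rho$. By (ii), Theorem 2 is optimal among all procedures that use $\mathcal F$ only through the infinite trials solution, whatever their running time.

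## 5 In-Depth Analysis of the Role of Memory

The policy $\hat\pi$ remembers the current trial and nothing else. We now examine what happens with less memory, and with more.

### 5.1 No Memory

> **Proposition 2 (Markov Policies).** For all $S\ge6$, $D\ge2$ and $n,T\ge1$, there are an MDP with $S$ states and diameter at most $D$, and an attainable distribution $u$, such that every Markov policy has
> $$\mathbb E\|d_n-u\|_1\gtrsim\min\big\{1,\sqrt{S/n},(DS/(nT))^{1/3}\big\}.$$

The fourth term of $\rho$ is therefore out of reach for Markov policies, including non-stationary ones.

### 5.2 Memory across Trials

A *coordinated* strategy may also use the earlier trials. Its error is $\zeta_n(\pi^\dagger)-\mathbb E[\mathcal F(d_n)]$. Let

$$\rho_c=\min\big\{1,\sqrt{S/n},\sqrt{DS/(nT)}\big\}.$$

> **Theorem 4 (Coordinated Trials).** Given the MDP, $n$ and $\pi^\star$, one can construct a coordinated strategy, running in time polynomial in $S,A,T,n$, with $\mathbb E\|d_n-d^{\pi^\star}\|_1\le49\rho_c$. For concave $\mathcal F$, its error is at most $49L\rho_c$. Conversely, Theorem 3 holds for coordinated strategies with $\rho_c$ in place of $\rho$.

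Thus the factors $n^{-1/3}$ and $n^{-1/4}$ in $\rho$ are the price of running the same policy independently in every trial.

**Challenged Assumption 2.** *The optimal error over $n$ independent trials always scales as $n^{-1/2}$.*

## 6 Related Work

The finite trials formulation and the bound (1) are due to Mutti et al. [1]. Their journal article [2] further studies non-Markovian policies and the complexity of the problem. The closest later bound we know is that of Santos, Sardinha and Melo [8]. For a fixed policy in a discounted model, with trials truncated at length $H$, they bound the evaluation error by $L(\sqrt{2SA\log(2H/\delta)/n}+2\gamma^H)$ with probability $1-\delta$. This already avoids a polynomial factor in the horizon, but its first term does not decrease with $H$. They also give evaluation lower bounds of order $1/n$ for strongly convex objectives.

For a single long trajectory, Mannor and Tsitsiklis [9] characterize the limiting empirical frequencies of weakly communicating MDPs. Cheung [10] studies concave utilities in unknown communicating MDPs. He obtains anytime error $\tilde O(T^{-1/2})$ for smooth utilities and a slower rate without smoothness, and he identifies the tension between balancing visits and paying for travel. Our subject is different: the joint dependence on the horizon and the number of trials, with a known model. Mutný, Janik and Krause [11] showed that adapting across episodes can accelerate convergence in experiment design, which is a precedent for Section 5.2.

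Several tools are borrowed. The scheduling problem is a version of the stacker crane problem [12] with hidden destinations. Random instances with known destinations are studied in [13]. Pairing incoming and outgoing edges is a classical device for Eulerian trails, and drawing transitions in advance on stacks is as in [14]. The asymptotic $\ell_1$ risk of estimating a distribution, which appears in Theorem 1(iii), is studied in [15].

## 7 Conclusion and Future Directions

For concave utilities, we found the exact worst-case error of the infinite trials policy and the minimax error of its best deployment, for both independent and coordinated trials. Two questions remain open. Proposition 2 is only a lower bound, and we do not know whether Markov policies attain it. Our constructions also use the transition model, and it would be useful to know what learning it costs.

## Appendix A: Proofs

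We use two facts repeatedly. By Cauchy–Schwarz, a random vector $X\in\mathbb R^S$ satisfies

$$\mathbb E\|X-\mathbb EX\|_1\le\Big(S\sum_s\operatorname{Var}X(s)\Big)^{1/2}. \tag{2}$$

This gives the stated bound on $R(n,S)$. For concave $\mathcal F$, Jensen's inequality gives $\zeta_n(\pi^\dagger)\le\zeta_\infty(\pi^\dagger)\le\mathcal F(d^{\pi^\star})$. Hence every policy or coordinated strategy satisfies

$$\operatorname{err}\le L\,\mathbb E\|d_n-d^{\pi^\star}\|_1. \tag{3}$$

### A.1 Proof of Theorem 1

**(i)** Fix $\pi$, and take from each trial the state at an independent uniform time in $[T]$. These are $n$ independent samples from $d^\pi$. Given the trials, their empirical distribution has mean $d_n$. Jensen's inequality gives $\mathbb E\|d_n-d^\pi\|_1\le R(n,S)$, so $|\zeta_n(\pi)-\zeta_\infty(\pi)|\le LR(n,S)$. Apply this to $\pi^\dagger$ and $\pi^\star$, and use $\zeta_\infty(\pi^\dagger)\le\zeta_\infty(\pi^\star)$. In the concave case use (3).

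**(ii)** Let $p$ attain $R(n,S)$. Put $\mu=p$ and $\mathcal F=-L\|d-p\|_1$. For every $s$, include an action that moves to $s$ from everywhere. The policy that stays in place has $d^\pi=p$, so it maximizes $\zeta_\infty$, and it has $\zeta_n=-LR(n,S)$. The stationary policy that moves to a fresh sample of $p$ at every step has $\zeta_n\ge-L\sqrt{S/(nT)}$ by (2).

**(iii)** Take $k\ge3$ absorbing states, with uniform distribution $u$, and one start state. The start state has two actions, whose next-state laws are $p^\pm=u\pm(e_1-e_2)/(2k)$. Define

$$a(d)=d(1)-\tfrac1k,\qquad g(d)=\sum_{i=3}^k\big|d(i)-\tfrac1k\big|,\qquad \mathcal F=L\,\frac{\operatorname{median}(-g,a,g)-a/n}{1+1/n}.$$

This $\mathcal F$ is $L$-Lipschitz. Every $d^\pi$ has $g(d^\pi)=0$, so $\pi^\star$ chooses $p^-$.

If $\|d_n-p^\pm\|_1\le1/(4k)$, the median equals $\pm g(d_n)$. Under the action $p^\pm$, this condition fails with probability exponentially small in $n$. Comparing the two actions and using the central limit theorem,

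$$\liminf_{n\to\infty}\frac{\sqrt n\operatorname{err}(\pi^\star)}{L}\ge\frac{2(k-2)}{k}\sqrt{\frac{2(k-1)}{\pi}}.$$

Also, $\sqrt n\,\mathbb E|\mathrm{Bin}(n,q)/n-q|\to\sqrt{2q(1-q)/\pi}$ uniformly in $q\in[0,1]$. This follows from the central limit theorem away from the endpoints and the variance bound near them. Thus $\limsup_n\sqrt nR(n,k+1)\le\sqrt{2k/\pi}$. The ratio of the two bounds tends to $2$ as $k\to\infty$. ∎

### A.2 Proof of Lemma 1

In this proof, $r$ and $b=\mathrm{out}-\mathrm{in}$ refer to the jobs remaining at the start of a round. Let $I=\sum_sb(s)^+=\frac12\|b\|_1$. Given the past, the remaining destinations are still independent with laws $q_j$.

We show that each round decreases the nonnegative potential $\Phi=2I+12\sqrt{Sr}$ by at least $1$ in conditional expectation. Summing over the rounds proves the lemma.

**Effect of a round on $I$.** A round from $x$ to $y$ changes $b$ into $b'=b-e_x+e_y$. At its end no remaining job starts at $y$, so $b'(y)\le0$, and hence $b(y)\le0$. It follows, also when $x=y$, that $I$ decreases by exactly $\mathbf 1\{b(x)\ge1\}$. In particular, neither term of $\Phi$ ever increases.

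**First case: the round starts at $x$ with $\mathrm{out}(x)>\bar q(x)+\sqrt{\bar q(x)}$.** The count $\mathrm{in}(x)$ has mean $\bar q(x)$ and variance at most $\bar q(x)$. Cantelli's inequality gives $\Pr(\mathrm{in}(x)\ge\mathrm{out}(x))\le\frac12$. So $2I$ decreases by at least $1$ in expectation.

**Second case: there is no such state.** Then

$$\mathbb EI\le\sum_s\big(\mathrm{out}(s)-\bar q(s)\big)^++\sum_s\mathbb E\big(\bar q(s)-\mathrm{in}(s)\big)^+\le\tfrac32\sum_s\sqrt{\bar q(s)}\le\tfrac32\sqrt{Sr}.$$

We bound from below the number $\ell$ of jobs in the round. Fix the hidden destinations. At each state $s$, independently, choose a uniform matching of size $c_s=\min\{\mathrm{in}(s),\mathrm{out}(s)\}$ between the jobs ending at $s$ and the jobs starting at $s$. The matchings split the jobs into $I$ paths and some number $C$ of cycles.

Reveal the matchings state by state, going through the jobs on the smaller side. The $i$-th job has at least $c_s-i+1$ equally likely partners, and at most one of them closes a cycle. Since $\sum_{i\le c}1/i\le\frac32\sqrt c$,

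$$\mathbb EC\le\tfrac32\sum_s\sqrt{\mathrm{out}(s)}\le\tfrac32\sqrt{Sr}.$$

Start from a uniform job, and follow the matchings until the path ends or a job would repeat. Condition on the jobs visited so far and on the walk continuing. The next job is then uniform among the unvisited jobs that start at the current state. Indeed, exchanging two such jobs on the outgoing side of the matching preserves both its law and the conditioning event.

So this walk, completed by uniform choices, has the law of the round. Hence $\mathbb E\ell$ is at least the expected length of the walk. In a component with $a$ jobs, the walk lengths summed over all starting jobs are at least $a^2/2$. By Cauchy–Schwarz over the components and Jensen's inequality,

$$\mathbb E\ell\ge\mathbb E\frac{r}{2(I+C)}\ge\frac{r}{6\sqrt{Sr}}.$$

Finally, $\sqrt r-\sqrt{r-\ell}\ge\ell/(2\sqrt r)$. Hence $12\sqrt{Sr}$ decreases by at least $1$ in expectation. ∎

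### A.3 Proof of Proposition 1

For the analysis, let a trial run past time $T$ until all jobs are complete. By the Markov property, we may draw the $m$ segments independently in advance and reveal each one when it is executed. Segment $j$, with its origin, has the law of $(s_{t_{j-1}},\dots,s_{t_j})$ under $\pi$.

**Variance.** Let $V_j$ count the states of segment $j$ after its origin, and put $\tilde d=\frac1T\sum_jV_j$. Then $\mathbb E\tilde d=d^\pi$. Since $0\le V_j(s)\le2T/m$,

$$\operatorname{Var}\tilde d(s)\le\frac1{T^2}\sum_j\frac{2T}{m}\,\mathbb EV_j(s)=\frac2m\,d^\pi(s).$$

By (2), the average $\tilde d_n$ over $n$ trials satisfies

$$\mathbb E\|\tilde d_n-d^\pi\|_1\le\sqrt{2S/(nm)}. \tag{4}$$

**Number of rounds.** The vector $b=\sum_j(e_{x_j}-e_{y_j})$ is a sum of independent terms. Its mean telescopes to $\nu_0-\nu_T$, and its coordinate variances sum to at most $2m$. So $\mathbb E\|b\|_1\le2+\sqrt{2Sm}$. Lemma 1, applied given the origins, yields $\mathbb EK\le16\sqrt{Sm}$. Also $K\le m$.

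**Travel.** Given the past, each travel lasts at most $D$ steps in expectation. The total travel time $W$ thus has $\mathbb EW\le D\,\mathbb EK$. The extended trial has $T+W$ steps. Deleting its last $W$ steps gives the counts $Td$, and deleting its travel steps gives $T\tilde d$. Hence $\|d-\tilde d\|_1\le2W/T$. Average over the trials and add (4). ∎

### A.4 Proof of Theorem 2

If $\rho=1$ or $S<16n\rho^2$, take $\hat\pi=\pi^\star$. By Section A.1, the expected distance is at most $\min\{2,\sqrt{S/n}\}\le4\rho$.

Otherwise $D<\infty$, and $\rho<1$ equals the third or the fourth term in its definition. Put $m_0=S/(n\rho^2)\ge16$. In these two cases, $m_0=\rho T/D$ and $m_0=T/(D\sqrt n)$ respectively, so $m_0\le T$.

Apply Proposition 1 to $\pi^\star$ with $m=\lfloor m_0/16\rfloor\ge m_0/32$. The first term is at most $8\rho$. The second is at most $2Dm/T\le\rho/8$ in the first case, and at most $32D\sqrt{Sm}/T\le8\rho$ in the second. Assumption 2.1 and (3) give the remaining claims. ∎

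### A.5 Proof of the Upper Bound in Theorem 4

If $T<D$, run $\pi^\star$. Otherwise put

$$m=\lfloor T/D\rfloor,\qquad N=\sqrt{Snm},\qquad n'=\min\{n,\lceil N\rceil\}\le2N.$$

Use the segments of $\pi^\star$. A job of *type* $(j,s)$ runs segment $j$ from $s$.

**The strategy.**

1. For each $j$, draw $n$ independent samples from $\nu_{t_{j-1}}$. Let the quota $Q(j,s)$ be the number equal to $s$.
2. Run $\pi^\star$ for $n-n'$ trials. Let $U(j,s)$ count those with $s_{t_{j-1}}=s$.
3. In the last $n'$ trials, schedule $(Q(j,s)-U(j,s))^+$ jobs of each type by the rule of Section 4.1. After each reset, travel back to the state where the round was interrupted, or continue toward the current travel target.

For the analysis, let the last trial run until all jobs are complete. Give each type a stack of independent realizations, read in order. Call the first $Q(j,s)$ entries of each stack *regular*, and the other entries that are read *extra*.

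The regular entries are distributed as $n$ independent copies of the $m$ segments in Section A.3. They contain exactly $nT$ steps, and their normalized counts $\tilde d_n$ satisfy (4).

**Extra entries.** Their number is $X=\sum_{j,s}(U(j,s)-Q(j,s))^+$, which is zero if $n'=n$. Otherwise, fix a type with $\nu=\nu_{t_{j-1}}(s)>0$. The difference $U-Q$ has mean $-n'\nu$ and variance at most $2n\nu$. The inequality $(z-a)^+\le z^2/(4a)$, valid for $a>0$, gives $\mathbb E(U-Q)^+\le n/(2n')$. Thus $\mathbb EX\le Smn/(2n')\le N/2$.

**Number of rounds.** The vector $b$ of the jobs in step 3 equals $b_{\rm regular}+b_{\rm extra}-b_{\rm step\,2}$. The three terms are controlled as follows.

- The first has mean $n(\nu_0-\nu_T)$ and expected $\ell_1$ deviation at most $\sqrt2N$.
- The second has norm at most $2X$.
- The third is a sum of $n-n'$ independent copies of $e_{s_0}-e_{s_T}$. It has mean $(n-n')(\nu_0-\nu_T)$ and expected deviation at most $\sqrt{2Sn}\le\sqrt2N$.

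Hence $\mathbb E\|b\|_1\le2\sqrt2N+2n'+N\le8N$. Given steps 1 and 2, the unread entries are independent, and at most $nm$ jobs remain. Lemma 1 gives $\mathbb EK\le20N$. At most $K+n'$ travels are started, so the total travel time has $\mathbb EW\le22DN$.

**Conclusion.** The extended run consists of $nT$ regular steps and at most $2TX/m+W$ other steps. As in Section A.3, $\|d_n-\tilde d_n\|_1\le2(2TX/m+W)/(nT)$. Since $T/(2D)\le m\le T/D$,

$$\mathbb E\|d_n-d^{\pi^\star}\|_1\le(2+\sqrt2)\sqrt{\frac S{nm}}+\frac{44D}{T}\sqrt{\frac{Sm}n}\le49\sqrt{\frac{DS}{nT}}.$$

The distance is also at most $2$, and (3) gives the error bound. ∎

### A.6 The Hard Instances

Let $k=S-4$, so that $k\ge2$ and $k\ge S/3$. The MDP $\mathcal M_\lambda$ has *working* states $1,\dots,k$, a start state on which $\mu$ is concentrated, a hub, and two states $z_1,z_2$. Its actions are as follows.

- At the start state, *enter* leads to a uniform working state. Two other actions lead to $z_1$ and to $z_2$.
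- At $z_i$, one action stays in place.
- At a working state, *work* jumps to a uniform working state with probability $\lambda$, and otherwise stays in place.
- At the hub, there is an action for each other state. It reaches that state with probability $1/(D-1)$, and otherwise stays at the hub.
- Every state has an action leading to the hub. All unlisted actions do the same.

The diameter is at most $D$. Let $u$ be uniform on the working states. The policy that enters and then always works has $d^\pi=u$. We call its trajectory the *free chain*.

Fix a policy or a coordinated strategy, and write

$$\varepsilon=\mathbb E\|d_n-u\|_1,\qquad \chi=DS/T.$$

Since $\|\mathbb Ed_n-u\|_1\le\varepsilon$, the expected fraction of non-working steps is at most $\varepsilon/2$. Let $J$ be the number of exits from the hub in a trial. Each step at the hub is followed by an exit with probability at most $2/D$. So, on average over the trials,

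$$\mathbb EJ\le\varepsilon T/D. \tag{5}$$

A *spell* is a maximal interval of times spent in working states. At most $J$ spells begin after time $1$, because each of them needs its own exit from the hub.

Couple each trial with a free chain, using the same outcome of *enter* at time $0$ and the same jump times and jump targets. The free chains are independent across trials. A spell that begins at time $1$ agrees with the free chain. Any other spell agrees with it from the next jump onward, so it contains at most $\min\{1/\lambda,T\}$ disagreements in expectation. By (5), on average over the trials,

$$\mathbb E\|d-d^{\rm free}\|_1\le\varepsilon+2\min\{1/\lambda,T\}\,\varepsilon/D. \tag{6}$$

**Lemma 2 (Resampling).** Suppose that $nTd_n=V_0+\sum_{j\ge1}V_j$, where all vectors are nonnegative. Suppose that, given some $\sigma$-field, $V_0$ is constant and the *blocks* $V_j$ are independent. Let $V_j'$ be conditionally independent copies, and put $\Delta_j=V_j-V_j'$. Then

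$$2nT\varepsilon\ge\frac1{\sqrt2}\sum_s\mathbb E\Big(\sum_j\Delta_j(s)^2\Big)^{1/2}. \tag{7}$$

Moreover, for $H>0$ let $Z_s=\sum_j|\Delta_j(s)|\,\mathbf 1\{|\Delta_j(s)|\ge H\}$. If $\sum_{s\in[k]}\mathbb EZ_s\ge\alpha nT$, then

$$\varepsilon\ge\frac\alpha8\min\big\{1,\sqrt{kH/(nT)}\big\}.$$

*Proof.* The vectors $V=nTd_n$ and $V'=V_0+\sum_jV_j'$ have the same law, so $\mathbb E\|V-V'\|_1\le2nT\varepsilon$. The $\Delta_j$ are conditionally independent and symmetric. Khintchine's inequality [16] states that $\mathbb E|\sum_j\sigma_ja_j|\ge\|a\|_2/\sqrt2$ for independent uniform signs $\sigma_j$. This gives (7).

For the second claim, assume $\varepsilon\le\alpha/4$ and put $a=2nT/k$. Since $Z_s\le V(s)+V'(s)$, we have $\sum_{s\in[k]}\mathbb E(Z_s-a)^+\le2nT\varepsilon$. Hence $\sum_{s\in[k]}\mathbb E\min\{Z_s,a\}\ge\alpha nT/2$. Now substitute into (7) the bound

$$\Big(\sum_j\Delta_j(s)^2\Big)^{1/2}\ge\sqrt{HZ_s}\ge\sqrt{H/a}\,\min\{Z_s,a\}.\qquad∎$$

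For the next lemma, let $\lambda=1/H$ for an integer $H$ with $2\le H\le T/6$. Put $M=\lfloor(T-1)/(5H)\rfloor\ge T/(10H)$ and $\tau_j=1+5Hj$. For $j\in[M]$, *window $j$* is the sequence $(s_{\tau_{j-1}},\dots,s_{\tau_j})$. Let $\delta_j$ be the probability that it contains a non-working state, and let $\bar\delta$ be the average of the $\delta_j$.

**Lemma 3 (Windows).** There is an absolute constant $c_1>0$ such that every Markov policy with $\bar\delta\le c_1$ has $\varepsilon\gtrsim\min\{1,\sqrt{kH/(nT)}\}$. In particular, this holds for the free chain.

*Proof.* In every trial, condition on the states at the times $\tau_j$ and after $\tau_M$. By the Markov property, the windows become independent. Take as blocks their visit counts, excluding the first state of each window.

Consider first a window in which *work* is always played. Let $E$ be the event that there is a jump among its first $H$ transitions, none among the next $3H$, and a jump among the last $H$. Then $\Pr(E)\ge(1-1/e)^24^{-3}\ge p:=2^{-8}$.

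Given $E$ and the two endpoints, the state held in the middle is uniform. It is counted at least $3H$ times, while every other state is counted at most $2H$ times. Take two copies that are independent given the endpoints. They both satisfy $E$, with different middle states, with probability

$$(1-1/k)\,\mathbb E\big[\Pr(E\mid\text{endpoints})^2\big]\ge p^2/2.$$

In that case $|\Delta_j(s)|\ge H$ for some working state $s$.

Now let $\mathsf P$ be the true law of window $j$. Let $\mathsf Q$ be the law obtained by always working from $s_{\tau_{j-1}}$, or from state $1$ if that state is not working. The two can be coupled to agree unless the true window contains a non-working state. So their total variation distance is at most $\delta_j$.

Their conditional laws given the endpoints are then at distance at most $2\delta_j$, on average under $\mathsf P$. Replacing first the conditional law of the copy, and then the law of the original, shows that the laws of the resampled pairs are at distance at most $3\delta_j$.

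With $c_1=p^2/12$, we obtain

$$\sum_{s\in[k]}\mathbb EZ_s\ge nMH\,(p^2/2-3\bar\delta)\ge p^2nT/40.$$

Lemma 2 completes the proof. ∎

**Lemma 4 (Few Spells).** In $\mathcal M_0$ with independent trials, every history-dependent policy has

$$\varepsilon\gtrsim\min\big\{1,\ \chi,\ \sqrt{S/n},\ (\chi/n)^{1/3}\big\}.$$

*Proof.* Let $p_s$ be the probability that a trial visits the working state $s$. Each spell visits a single state, so (5) gives $\sum_{s\in[k]}p_s\le\kappa:=1+\varepsilon T/D$.

If $\varepsilon>1/16$, we are done. If $\kappa>3k/4$, then $\varepsilon T/D\ge k/4$, so $\varepsilon\ge\chi/12$.

Otherwise, apply Lemma 2 with the trials as blocks and $H=T/(16\kappa)$. Consider the event that a trial visits $s$ at least $H$ times and its copy never does. It shows that each trial contributes to $\sum_s\mathbb EZ_s$ at least

$$\sum_{s\in[k]}\big(Td^\pi(s)-Hp_s\big)(1-p_s)\ge T\Big(1-\frac\kappa k-\varepsilon\Big)-H\kappa\ge\frac T8.$$

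Thus $\varepsilon\gtrsim\min\{1,\sqrt{k/(n\kappa)}\}$. Since $\kappa\le2\max\{1,\varepsilon T/D\}$, this yields $\varepsilon\gtrsim1$, or $\varepsilon^2\gtrsim S/n$, or $\varepsilon^3\gtrsim\chi/n$. ∎

### A.7 Proof of Theorem 3

**(i)** If $\chi>1/(2\sqrt n)$, then $(\chi/n)^{1/3}\le2\chi$, and Lemma 4 gives $\varepsilon\gtrsim\rho$ in $\mathcal M_0$.

Otherwise take $\lambda=1/H$ with $H=\lceil D\sqrt n\rceil\le2D\sqrt n$. Then $SH\le T$, so $H\le T/6$. Lemma 3, applied to one trial of the free chain, gives

$$\mathbb E\|d^{\rm free}-u\|_1\gtrsim(\chi\sqrt n)^{1/2}.$$

For an arbitrary policy, apply (7) with the trials as blocks. By Cauchy–Schwarz, $\mathbb E\|d-d'\|_1\le2\sqrt{2n}\,\varepsilon$, where $d'$ is an independent copy of $d$. By Jensen's inequality,

$$\mathbb E\|d-u\|_1\le\mathbb E\|d-d'\|_1+\|d^\pi-u\|_1\le4\sqrt n\,\varepsilon.$$

Adding (6) gives $\mathbb E\|d^{\rm free}-u\|_1\le9\sqrt n\,\varepsilon$. Therefore $\varepsilon\gtrsim\chi^{1/2}n^{-1/4}\ge\rho$.

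**(ii)** Let $c\rho$ be the lower bound in (i), and put $\eta=c\rho/8$. For $i=1,2$, define

$$\mathcal F_i(d)=-L\min_{\theta\in[0,1]}\big\{\|d-(1-\theta)u-\theta e_{z_i}\|_1+\eta\theta\big\}.$$

Each $\mathcal F_i$ is $L$-Lipschitz. It is concave because the minimized function is jointly convex in $(d,\theta)$. Its maximum is $0$, attained only at $u$. So the two utilities have the same infinite trials solutions. The stationary policy that goes to $z_i$ and stays there has $\zeta_n\ge-L\eta$ under $\mathcal F_i$.

Let $v_i=(1-\theta_i)u+\theta_ie_{z_i}$ be a point of the segment $[u,e_{z_i}]$ closest to $d$, at distance $a_i$. Then $\|v_1-u\|_1=2\theta_1\le\|v_1-v_2\|_1\le a_1+a_2$. Hence

$$\|d-u\|_1\le2(a_1+a_2)\le-\tfrac2L\big(\mathcal F_1(d)+\mathcal F_2(d)\big).$$

Every policy thus has $\mathbb E\mathcal F_i(d_n)\le-Lc\rho/4$ for some $i$. Its error for that utility is at least $Lc\rho/8$. ∎

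### A.8 Proof of the Lower Bound in Theorem 4

If $T\ge12D$, take $\lambda=1/H$ with $H=\lceil D\rceil\le2D$. Lemma 3 and (6) give

$$\min\{1,\sqrt{\chi/n}\}\lesssim\mathbb E\|d_n^{\rm free}-u\|_1\le6\varepsilon.$$

If $T<12D$, take $\lambda=0$. Two independent free chains then occupy different states with probability at least $1/2$. Apply Lemma 2 to the free chains, with the trials as blocks, $H=T$ and $\alpha=1$. Together with (6), this gives

$$\min\{1,\sqrt{S/n}\}\lesssim\mathbb E\|d_n^{\rm free}-u\|_1\le26\varepsilon. \tag{8}$$

In both cases $\varepsilon\gtrsim\rho_c$. The proof of Theorem 3(ii) now applies with $\rho_c$ in place of $\rho$. ∎

**Remark 1.** The first inequality in (8) holds for every $T$. Take $\mathcal M_0$ with $D=2$ and $\mathcal F=-L\|d-u\|_1$. Every maximizer of $\zeta_\infty$ generates the free chain, while $\zeta_n(\hat\pi)\to0$ as $T\to\infty$. So, for history-dependent $\Pi$ and large $T$, *every* infinite trials optimal policy has error $\gtrsim L\min\{1,\sqrt{S/n}\}$.

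### A.9 Proof of Proposition 2

Put $\beta=(\chi/n)^{1/3}$, and choose an absolute constant $c_0\in(0,1)$ with $c_0^{2/3}\le\min\{1/6,c_1/40\}$. If $\chi>c_0/\sqrt n$, then $\chi\gtrsim\beta$, and Lemma 4 proves the claim.

Otherwise $\beta\le1$. Take $\lambda=1/H$ with $H=\lceil D/\beta\rceil\le2D/\beta$. Then $H/T\le(2/S)(\chi\sqrt n)^{2/3}\le c_0^{2/3}$.

A window that contains a non-working state is either entirely non-working or contains a transition into or out of a spell. By (5),

$$M\bar\delta\le\frac{\varepsilon T}{10H}+2\Big(1+\frac{\varepsilon T}{D}\Big),\qquad\text{so}\qquad\bar\delta\le\frac{c_1}2+\frac{41\varepsilon}{\beta}.$$

Either $\varepsilon\ge c_1\beta/82$, or $\bar\delta\le c_1$. In the latter case, Lemma 3 gives $\varepsilon\gtrsim\min\{1,\sqrt{\chi/(n\beta)}\}=\beta$. ∎
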